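\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Momentum under Drifting Curvature:\\ Optimal Deterministic Rates in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study first-order methods when the objective changes between iterations and only the current objective can be queried. Each objective is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu\ge64$. In one step the minimum point moves by at most $\sigma$, and the gradient at displacement $e$ from the minimum changes by at most $\delta L\|e\|$. We determine, up to absolute constants, what deterministic methods can achieve in high dimension. For $\sigma=0$, each digit of accuracy costs $\min\{\kappa,\kappa^{1/2}+\kappa^{5/4}\delta^{1/2}\}$ iterations. For $\sigma>0$, the worst-case error at a late time is $\sigma\min\{\kappa,\kappa^{2/3}+\kappa^{5/4}\delta^{1/2}\}$. Nesterov's method with reduced momentum attains both bounds, with a bounded peak. On quadratics with $\sigma=0$ the Heavy Ball method attains the first rate, and no choice of its constant parameters improves the order. The upper bounds come from a Lyapunov function whose potential energy is the objective minus its Moreau envelope.
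\end{abstract}

\section{Introduction}
On a quadratic function with Hessian $A$, $\mu I\preceq A\preceq LI$, the error of the Heavy Ball method \cite{Pol} satisfies the linear difference equation
\[
x_{k+1}=x_k-\alpha Ax_k+\beta(x_k-x_{k-1}).
\]
With optimal $\alpha,\beta$ its solutions decay on the time scale $\sqrt\kappa$, where $\kappa=L/\mu$. For gradient descent the time scale is $\kappa$. Danilova, Kulakova and Polyak \cite{DKP} showed that this gain comes with a peak effect: a solution may first grow by a factor of order $\sqrt\kappa$. They also constructed a monotone energy function for more cautious parameters, and proposed extending it to other classes of objectives and to better rates.

For a fixed objective the peak is a transient. However, the objective often changes during the run, because of new data, a moving target or a varying network. A gradient step remains a contraction in this situation. A momentum step does not, and successive transients may accumulate. Our aim is to find how much acceleration survives.

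We measure the change per iteration by the relative drift $\delta$ of the shape of the function and by the displacement $\sigma$ of its minimum, see (\ref{class}). The answer is given by
\begin{equation}\label{TG}
T=\min\{\kappa,\ \kappa^{1/2}+\kappa^{5/4}\delta^{1/2}\},\qquad
G=\min\{\kappa,\ \kappa^{2/3}+\kappa^{5/4}\delta^{1/2}\}.
\end{equation}
For deterministic methods on smooth strongly convex functions in high dimension, $T$ is the optimal time scale of convergence when $\sigma=0$, and $G\sigma$ is the optimal tracking error when $\sigma>0$. Thus, for a fixed minimum, full acceleration is possible exactly when $\delta=O(\kappa^{-3/2})$, and some acceleration exactly when $\delta=o(\kappa^{-1/2})$. A function that is merely translated ($\delta=0$) can be tracked with error of order $\kappa^{2/3}\sigma$, and in the worst case no better.

The closest earlier work is that of Madden, Becker and Dall'Anese \cite{MBD}. They proved that gradient descent has tracking error of order $\kappa\sigma$ and gave a general lower bound of order $\sqrt\kappa\,\sigma$. They attained the latter by a method that keeps querying an outdated function, which our model excludes. Stability of slowly varying difference equations is classical \cite{Des}, and numerical certificates for time-varying optimization are developed in \cite{JI}. Chebyshev recurrences with a varying Hessian are analyzed in \cite{PT}, and stochastic momentum under nonstationarity in \cite{SHW}. Gradient descent is known to be optimal when the gradients only obey secant and error-bound inequalities \cite{GE}, a setting close to unrestricted drift. To our knowledge, neither expression in (\ref{TG}) has appeared before.

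Section \ref{s2} shows how a slow drift destroys convergence of the Heavy Ball method. Section \ref{s3} states the main theorem and proves the lower bounds. In Section \ref{s4} we construct the Lyapunov function and obtain the matching upper bounds. Section \ref{s5} lists the remaining questions. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

\section{Second-order difference equations with drifting coefficients}\label{s2}
Consider the equation
\begin{equation}\label{HB}
x_{k+1}=x_k-\alpha A_kx_k+\beta(x_k-x_{k-1}),\qquad \alpha>0,\quad 0\le\beta<1,
\end{equation}
with symmetric matrices satisfying
\begin{equation}\label{quad}
\mu I\preceq A_k\preceq LI,\qquad \|A_{k+1}-A_k\|\le\delta L .
\end{equation}
If the valley of the quadratic form precesses around an axis, the ball feels a centrifugal force. This force can balance the weak slope along the valley. The next example makes this exact. Circular orbits were used for fixed non-quadratic functions in \cite{GTD}.

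\begin{Th}\label{cycle}
Let $b=\max\{1-\beta,\,4\sqrt{\alpha\mu}\}$. If $12b^2\le\alpha L\le4$ and $\delta L\ge17b^2\sqrt{\mu/\alpha}$, then there are $3\times3$ matrices satisfying (\ref{quad}) for which (\ref{HB}) has a solution of constant nonzero norm.
\end{Th}

\begin{proof}
Choose $\omega$ with $|e^{i\omega}-1|=b$, and define $\zeta\in\mathbb C$ and $\lambda$ by
\[
\alpha\zeta=1+\beta-e^{i\omega}-\beta e^{-i\omega}=\tfrac12(1+\beta)b^2-i(1-\beta)\sin\omega,\qquad \alpha\lambda=6b^2 .
\]
Then $96\mu\le\lambda\le L/2$, $\lambda/12\le\re\zeta\le\lambda/6$ and $|\im\zeta|\le\lambda/6$. Hence $|\zeta|^2\le\frac12\lambda\re\zeta$, and in particular $|1-\zeta/\lambda|\le1$. Define $s_0>0$ and $\theta_k$ by
\[
2\mu s_0^2=\re\zeta-|\zeta|^2/\lambda\ge\lambda/24,\qquad \theta_k=e^{ik\omega}(1-\zeta/\lambda)/s_0 .
\]
Then $|\theta_k|^2\le48\mu/\lambda\le\frac12$. For $x=(s,w)\in\R\times\mathbb C$ put
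\[
\ip{A_kx}{x}=2\mu s^2+\lambda|w-\theta_ks|^2 .
\]
This form is at most $2\lambda\|x\|^2$. It is at least $\mu\|x\|^2$ because $\|x\|^2\le2s^2+2|w-\theta_ks|^2$. Also $\|A_{k+1}-A_k\|=\lambda b|\theta_k|\le b\sqrt{48\mu\lambda}\le\delta L$. For $x_k=(s_0,e^{ik\omega})$ we get $A_kx_k=(0,\zeta e^{ik\omega})$, so $x_k$ solves (\ref{HB}).
\end{proof}

\begin{Cor}\label{tuning}
Let $\kappa\ge192$ and $\delta\ge544\kappa^{-3/2}$. Suppose that all solutions of (\ref{HB}) in $\R^3$ tend to zero whenever (\ref{quad}) holds. Then for $A_k\equiv\mu I$ the characteristic polynomial has a real root larger than $1-24/\min\{\kappa,\kappa^{5/4}\delta^{1/2}\}$.
\end{Cor}

\begin{proof}
Stability for $A_k\equiv LI$ gives $\alpha L<4$. Put $\gamma=1-\beta$. If $\gamma\le4\sqrt{\alpha\mu}$, both conditions of Theorem \ref{cycle} hold, which is impossible. So $b=\gamma$, and one of the conditions fails:
\[
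\gamma^2>\alpha L/12\qquad\text{or}\qquad\gamma^2>\delta L\sqrt{\alpha/\mu}/17 .
\]
Accordingly, $2\alpha\mu/\gamma$ is less than $14/\kappa$ or less than $24\kappa^{-5/4}\delta^{-1/2}$. At the point $1-t$ the characteristic polynomial equals $t^2-(\gamma+\alpha\mu)t+\alpha\mu$. This is positive for $t=0$ and negative for $t=2\alpha\mu/\gamma$.
\end{proof}

Polyak's optimal parameters satisfy $1-\beta\le4\sqrt{\alpha\mu}$, so for these $\kappa,\delta$ they admit a non-convergent solution. For all other $\kappa,\delta$ we have $T\le C\sqrt\kappa$, and $\sqrt\kappa$ is already the best time scale for constant matrices \cite{Pol}. Hence no constant parameters give a time scale of smaller order than $T$. Theorem \ref{HBth} will show that $T$ is attained.

\section{Analysis of first-order methods}\label{s3}
\subsection{The problem and the main result}
A \emph{problem} is a sequence of $\mu$-strongly convex functions $f_k:\R^d\to\R$ with $L$-Lipschitz gradients. Let $x_k^*$ be the minimum point of $f_k$, and let
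\[
\varphi_k(e)=f_k(x_k^*+e)-f_k(x_k^*).
\]
For a given initial point $x_0$ and $R>0$ we assume that $\|x_0-x_0^*\|\le R$ and
\begin{equation}\label{class}
\|\nabla\varphi_{k+1}(e)-\nabla\varphi_k(e)\|\le\delta L\|e\|\quad\text{for all }e,\qquad \|x^*_{k+1}-x^*_k\|\le\sigma .
\end{equation}
For quadratics the first condition is $\|A_{k+1}-A_k\|\le\delta L$. In general it is implied by, and weaker than, the same bound on $\nabla^2\varphi_{k+1}-\nabla^2\varphi_k$.

At time $k=0,1,\dots$ a \emph{deterministic method} chooses one point $y_k$ and receives $f_k(y_k)$ and $\nabla f_k(y_k)$. The query $y_k$ and the estimate $x_k$ are arbitrary functions of $x_0$ and of the earlier answers. The method may know all the parameters and the horizon $N$.

\begin{Th}\label{main}
Let $\kappa\ge64$ and $\delta\ge0$, and let $T,G$ be given by (\ref{TG}).

(a) Let $\sigma=0$. There is a deterministic method such that, for all problems and all $N$,
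\[
\|x_N-x_N^*\|\le3R\,e^{-cN/T}.
\]
For every $N$, every $d\ge2N+4\kappa$ and every deterministic method there is a problem with
\[
\|x_N-x_N^*\|\ge\tfrac13R\,e^{-CN/T}.
\]

(b) Let $\sigma>0$. There is a deterministic method such that, for all problems and all $N$,
\[
\|x_N-x_N^*\|\le3R\,e^{-cN/G}+CG\sigma .
\]
For every $N\ge N_0(\kappa,\delta,\sigma/R)$, every $d\ge2N+4\kappa$ and every deterministic method there is a problem with $\|x_N-x^*_N\|\ge cG\sigma$.
\end{Th}

We prove the lower bounds now, taking $x_0=0$. Since $G\le T+\kappa^{2/3}$, in (b) it suffices to obtain the bounds $cT\sigma$ and $c\kappa^{2/3}\sigma$ separately. The upper bounds are proved in Section \ref{glob}.

\subsection{Drifting curvature}
The classical hard function \cite{NY,Nes} is a chain that reveals one coordinate per query. Its minimum point has coordinates decaying on the scale $\sqrt\kappa$. We obtain a longer scale $M$ by tying the unexplored coordinates together. They are released gradually, in a zone of length $m$ that travels along the chain.

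Let $m\ge1$ be an integer and let $K\ge1$ be an absolute integer fixed below. Put
\[
\ell=Km,\qquad\lambda=\ell^{-2},\qquad M\ge2\ell,\qquad q=e^{-1/M},\qquad r(t)=r_0e^{\nu t},
\]
where $r_0>0$ and $0\le\nu\le2/M$. Coordinates are indexed by $J=\{-\ell,\dots,N+\lceil3M\rceil\}$. For real $t\in[0,N]$ and $e\in\R^J$ define
\begin{gather*}
a_j=r(t)q^j,\qquad w_j=\min\Bigl\{1,\frac{(j-t)_+}{m}\Bigr\},\qquad b_j=\Bigl(1-\frac{|j-t|}{m}\Bigr)_+,\\
Z=\sum_jw_ja_j^2,\qquad s(e)=\frac1Z\sum_jw_ja_je_j,\qquad S(e)=\sum_jb_ja_j^2\sin\Bigl(1-\frac{e_j}{a_j}\Bigr).
\end{gather*}
Fix a smooth function $\chi$ supported in $[\frac12,2]$ with $\chi(1)=1$ and $\chi'(1)=0$. Set
\begin{equation}\label{F}
F_t(e)=\frac12\sum_{j,\,j+1\in J}(e_{j+1}-qe_j)^2+\frac\lambda2\bigl(\|e\|^2-Zs(e)^2\bigr)+\lambda\chi(s(e))S(e).
\end{equation}
The last term cancels the information that the gradual release would otherwise reveal.

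\begin{Lem}\label{chain}
There are absolute constants $K$, $c_0\le1$ and $C_0$ such that, for $k=0,\dots,N$:
\begin{itemize}
\item[(i)] $\nabla F_k(0)=0$, and $\frac{8c_0}{mM}I\preceq\nabla^2F_k(e)\preceq8I$ for all $e$;
\item[(ii)] $\|\nabla F_{k+1}(e)-\nabla F_k(e)\|\le C_0m^{-5/2}M^{-1/2}\|e\|$ for all $e$, if $k<N$;
\item[(iii)] if $e_j=r(k)q^j$ for all $j>k$, then $\partial_jF_k(e)=0$ for all $j>k+1$.
\end{itemize}
\end{Lem}

\begin{proof}
The statements are invariant under a common scaling of $e$ and $r_0$, so assume $r(k)q^k=1$. For $t\in[k,k+1]\cap[0,N]$ we then have $c\le a_j\le C$ when $|j-k|\le2\ell$, and $cM\le Z\le CM$. Until $K$ is fixed, no constant depends on it.

(i) Since $\chi$ vanishes near zero, $\nabla F_k(0)=0$. The Hessian form of the first two terms of (\ref{F}) is
\[
Q(z)=\sum_j(z_{j+1}-qz_j)^2+\lambda\sum_j(1-w_j)z_j^2+\lambda\sum_jw_j\bigl(z_j-s(z)a_j\bigr)^2 ,
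\]
and $Q(z)\le5\|z\|^2$. Put $p_j=z_j/a_j$, so that $z_{j+1}-qz_j=a_{j+1}(p_{j+1}-p_j)$. Consider the window $k-\ell<j\le k+2\ell$. By the first sum and the Cauchy--Schwarz inequality, any two $p_j$ in the window differ by at most $C\sqrt{\ell Q}$.

On the first $\ell$ indices of the window $w_j=0$, so by the second sum one of them has $|p_j|\le C\sqrt{\ell Q}$. On the last $\ell$ indices $w_j=1$, so by the third sum one of them has $|p_j-s(z)|\le C\sqrt{\ell Q}$. Therefore, throughout the window,
\begin{equation}\label{window}
p_j^2+s(z)^2\le C\ell\,Q(z).
\end{equation}
It follows that $\|z\|^2\le Q/\lambda+Zs(z)^2\le C\ell M\,Q$.

The weights $b_j$ are supported on at most $2m$ indices of the window. By (\ref{window}), the second derivative of $\lambda\chi(s)S$ in the direction $z$, at any point, has absolute value at most
\[
C\lambda\sum_jb_j\bigl(p_j^2+s(z)^2\bigr)\le C\lambda m\ell\,Q=CQ/K .
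\]
Fix $K$ so that this is at most $Q/2$. The Hessian form of $F_k$ then lies between $Q/2$ and $3Q/2$, which proves (i).

(ii) On $k<t<k+1$ all quantities are smooth in $t$, and a dot will denote $\partial_t$. Each of $(\dot w_j)$ and $(\dot b_j)$ has at most $2m$ nonzero entries, all of size $1/m$. Put $u=(w_ja_j)_j$ and $v=u/Z=\nabla s$. From $\dot a_j=\nu a_j$ and $m\le M$ we obtain
\[
\|u\|\le C\sqrt M,\quad\|\dot u\|\le\frac C{\sqrt m},\quad|\dot Z|\le C,\quad\|v\|\le\frac C{\sqrt M},\quad\|\dot v\|\le\frac C{M\sqrt m}.
\]
The part of $\nabla F_t(e)$ that depends on $t$ is $\lambda$ times
\begin{equation}\label{three}
-\ip ve\,u+\chi(s)\nabla S+\chi'(s)Sv .
\end{equation}
The derivative of the first term has norm at most $C\|e\|/\sqrt{mM}$. The derivatives of the other two vanish unless $s\ge\frac12$, which forces $\|e\|\ge c\sqrt M$. For such $e$,
\begin{gather*}
|S|\le Cm,\qquad\|\nabla S\|\le C\sqrt m,\qquad|\dot s|\le\frac{C\|e\|}{M\sqrt m},\\
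|\dot S|\le C+\frac{C\sqrt m\,\|e\|}M\le\frac{C\|e\|}{\sqrt M},\qquad
\|\nabla\dot S\|\le\frac C{\sqrt m}+\frac{C\|e\|}M\le\frac{C\|e\|}{\sqrt{mM}} .
\end{gather*}
Hence each of $\chi'\dot s\nabla S$, $\chi''\dot sSv$, $\chi'\dot Sv$ and $\chi'S\dot v$ has norm at most $C\|e\|/M$. Together with the bound on $\chi\nabla\dot S$, this shows that the derivative of (\ref{three}) is at most $C\|e\|/\sqrt{mM}$. Integrate in $t$ and use $\lambda\le m^{-2}$.

(iii) Here $s(e)=1$, because $w_j=0$ for $j\le k$. For $j>k+1$ the first term of (\ref{F}) contributes nothing to $\partial_jF_k$. The other two contribute $\lambda a_j(1-w_j-b_j)=0$.
\end{proof}

\paragraph{Choice of the parameters.}
For $\delta>0$ put
\[
C_1=\frac{C_0}{8\sqrt{c_0}},\qquad m=\Bigl\lceil\Bigl(\frac{C_1}{\delta\sqrt\kappa}\Bigr)^{1/2}\Bigr\rceil,\qquad M=\frac{c_0\kappa}m\ge c\min\{\kappa,\kappa^{5/4}\delta^{1/2}\}.
\]
Suppose that $M\ge2Km$. By Lemma \ref{chain}, the functions $\frac L8F_k$ have Hessians between $\mu I$ and $LI$ and satisfy the first condition in (\ref{class}). Also $M^2\ge2Kc_0\kappa$, so $M\ge cT$.

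If $M<2Km$, then $M^2<2Kc_0\kappa$ and hence $T\le C\sqrt\kappa$. In this case, and for $\delta=0$, we use a fixed chain instead:
\[
\ell=1,\qquad M=\sqrt\kappa/4,\qquad F_k(e)=e_{-1}^2+\sum_j(e_{j+1}-qe_j)^2 .
\]
Its Hessian lies between $2(1-q)^2I\succeq\frac8\kappa I$ and $8I$, and (iii) holds. In both cases $M\ge cT$ and $2\ell\le M\le\kappa$.

\paragraph{Lower bounds in terms of $T$.}
Let $\xi_k\in\R^J$ have coordinates $r(\min\{k,j\})q^j$. For a matrix $O$ with orthonormal columns $o_j\in\R^d$, $j\in J$, put
\[
f_k(x)=\tfrac L8F_k(\xi_k-O^\top x)+\tfrac\mu2\|x-OO^\top x\|^2,\qquad x_k^*=O\xi_k ,
\]
and $f_k=f_N$ for $k>N$. The columns are chosen during the run, as in \cite{NY}.

Fix $o_j$ for $j\le0$. Once $y_k$ is known, choose $o_{k+1}$ orthogonal to the earlier columns and to $y_0,\dots,y_k$. At the end choose the remaining columns orthogonal also to $x_N$. This is possible since $d\ge|J|+N+1$. The coordinates of $O^\top y_k$ with $j>k$ vanish. By (iii), the answer at time $k$ depends only on the columns with $j\le k+1$, so the construction is consistent.

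Let $\rho_k$ be the norm of the part of $\xi_k$ with $j>k$. Then $\|x_N-x_N^*\|\ge\rho_N$. With $D=(1-q^2)^{-1/2}$ we have
\[
0.99\,D\,r(k)q^{k+1}\le\rho_k\le D\,r(k)q^{k+1},\qquad\|\xi_0\|\le D\,r_0q^{-\ell}.
\]
For (a), take $\nu=0$ and choose $r_0$ so that $\|\xi_0\|=R$. The minimum point is fixed, and
\[
\rho_N\ge0.99\,q^{N+1+\ell}R\ge\tfrac13Re^{-N/M}.
\]
For (b), take $\nu=2/M$ and choose $r_0$ so that $\rho_N=M\sigma/4$. Now $r(k)q^k$ increases with $k$, so
\[
\|\xi_{k+1}-\xi_k\|=(e^\nu-1)\rho_k\le4\rho_N/M=\sigma .
\]
Moreover $\|\xi_0\|\le3\rho_Ne^{-N/M}\le R$ for large $N$. The error is thus at least $cT\sigma$. \qed

\subsection{Moving minimum}
The next theorem completes the lower bound in (b). Its function is a smoothed maximum of affine functions, a device used in \cite{GN,THG}.

\begin{Th}
Let $\kappa\ge64$, $\sigma>0$, $n=\lfloor((\kappa-1)^2/32)^{1/3}\rfloor$, $N>n$ and $d>N+2n$. For every deterministic method there is a problem with $\delta=0$ and $x_0^*=x_0$ such that $\|x_N-x_N^*\|\ge n\sigma/\sqrt8$.
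\end{Th}

\begin{proof}
By scaling, assume $\sigma=2$ and $L-\mu=1$. Put $h=(2n)^{-1/2}$. The choice of $n$ gives
\begin{equation}\label{small}
2\mu n^2h\le\tfrac14 .
\end{equation}
For $0\le i\le n$ let $\xi_i\in\R^{2n}$ have coordinates $1+ih$ for $j\le i$ and $ih$ for $j>i$. Then $\xi_0=0$ and $\|\xi_i-\xi_{i-1}\|\le2$. We call the times $N-n,\dots,N-1$ stages $1,\dots,n$. Earlier times belong to stage $0$ and later times to stage $n$. At stage $i$ the objective is
\[
\tfrac\mu2\|x-O\xi_i\|^2+\psi(\xi_i-O^\top x),\qquad\psi(e)=\min_z\bigl\{P(z)+\tfrac12\|e-z\|^2\bigr\},
\]
where $P$ is a maximum of affine functions. The function $\psi$ is convex and $1$-smooth. Moreover, $\nabla\psi(e)=p$ if and only if $p\in\partial P(e-p)$, and then $\psi(e)=P(e-p)+\frac12\|p\|^2$.

The column $o_i$ of $O$ is chosen at stage $i$, orthogonal to the earlier columns and to all queries so far, including the current one. The last $n$ columns are chosen at the end, orthogonal also to $x_N$. If $y$ is the query of stage $i\ge1$, then $e^i=\xi_i-O^\top y$ agrees with $\xi_i$ in the coordinates $j\ge i$. All queries of stage $0$ give $e^0=0$.

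Starting from $P_0=0$ and $p^0=0$, we shall construct $P_i=\max\{P_{i-1},l_i\}$, where $l_i$ is affine with slope $p^i$, so that
\begin{equation}\label{inv}
p^i_j=-\mu ih\ \ (j>i),\qquad p^i\in\partial P_i(z^i),\qquad l_i(z^{k})\le P_{i-1}(z^{k})\ \ (k<i).
\end{equation}
Here $z^i=e^i-p^i$, and $l_i$ will depend only on $e^0,\dots,e^i$.

Suppose this is done, and take $P=P_n$. Later pieces do not change the value at $z^i$, so $p^i\in\partial P(z^i)$ and $\nabla\psi(e^i)=p^i$ for all $i$. In particular $\nabla\psi(0)=0$, so the minimum point at stage $i$ is $O\xi_i$, and $\delta=0$. The gradient returned at stage $i$ is $\mu y-O(\mu\xi_i+p^i)$, which involves only $o_1,\dots,o_i$. The value is also determined at that stage. Hence the construction is consistent, and the last $n$ coordinates give $\|x_N-x_N^*\|\ge nh\sqrt n=n/\sqrt2$, as required.

It remains to construct $l_i$. Every subgradient of $P_{i-1}$ is a convex combination of $p^0,\dots,p^{i-1}$. Its coordinates with $j\ge i$ are therefore equal to one another and lie in $[-\mu(i-1)h,0]$. Let $\hat p$ satisfy $\hat p\in\partial P_{i-1}(\hat z)$, where $\hat z=e^i-\hat p$. Define
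\begin{gather*}
\Delta_j=0\ \ (j<i),\qquad\Delta_i=\tfrac12,\qquad\Delta_j=-\mu ih-\hat p_j\ \ (j>i),\\
p^i=\hat p+\Delta,\qquad l_i(z)=P_{i-1}(z^i)+\ip{p^i}{z-z^i}.
\end{gather*}
The first two properties in (\ref{inv}) are immediate. By (\ref{small}), $\sum_{j>i}|\Delta_j|\le\frac14$. Since $\Delta_j\le0$ for $j>i$, we get $0\le\sum_j\Delta_j\le\frac12$ and $\|\Delta\|^2\le\frac5{16}$.

Take $p'\in\partial P_{i-1}(z^i)$ and $k<i$. As $z^i=\hat z-\Delta$, convexity gives
\[
P_{i-1}(z^i)\le P_{i-1}(\hat z)-\ip{p'}\Delta,\qquad P_{i-1}(z^k)\ge P_{i-1}(\hat z)+\ip{\hat p}{z^k-\hat z}.
\]
Consequently
\[
l_i(z^k)-P_{i-1}(z^k)\le\ip\Delta{e^k-e^i}+\|\Delta\|^2+\ip\Delta{2\hat p-p'-p^k}.
\]
The first term equals $-\frac12-(i-k)h\sum_j\Delta_j\le-\frac12$. The last is at most $\mu nh\le\frac18$. The sum is negative, which proves (\ref{inv}).
\end{proof}

\section{Lyapunov function for momentum methods}\label{s4}
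In this section we divide all objectives by $2L$. Thus $L=\frac12$, $\mu=\frac1{2\kappa}$, and the step size $\frac1{2L}$ equals $1$.

\subsection{Construction of the Lyapunov function}
\paragraph{Continuous case.}
This paragraph only motivates the construction. For $\ddot x+\gamma\dot x+\nabla\varphi_t(x)=0$, the usual function
\[
W=2\varphi_t(x)+\tfrac12\|\dot x\|^2+\tfrac12\|\gamma x+\dot x\|^2
\]
satisfies $\dot W=2\partial_t\varphi_t-\gamma\|\dot x\|^2-\gamma\ip{\nabla\varphi_t}x$. The first term can be of order $\delta\|x\|^2$, so this argument needs $\delta\lesssim\gamma\mu$. It gives no acceleration once $\delta\ge1/\kappa$.

However, directions of curvature below $\gamma^2$ are overdamped, and their potential energy need not be recorded. We remove it by subtracting a Moreau envelope. The remaining potential tolerates $\delta\lesssim\gamma^2\sqrt\mu$, which is the threshold of Theorem \ref{cycle}.

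\paragraph{Discrete case.}
The parameter $\tau$ will play the role of $1/\gamma$. Assume that
\begin{equation}\label{tau}
1\le\tau\le\sqrt\kappa,\qquad256\,\delta\sqrt\kappa\,\tau^2\le1 .
\end{equation}
Put $\eta=1/(512\tau^2)$ and $\rho=\delta/\sqrt{\mu\eta}$, so that $\rho\le1/(8\tau)$. With the convention $\varphi_{-1}=\varphi_0$, define
\[
h_k(e)=\min_p\Bigl\{\varphi_k(p)+\frac\eta2\|e-p\|^2\Bigr\},\qquad U_k=\varphi_k-h_k .
\]
The envelope $h_k$ is convex, with gradient $\eta(e-p)$ at the minimizing $p$. Hence $\|\nabla h_k\|^2\le2\eta\varphi_k$. Also $0\le U_k\le\varphi_k$.

\begin{Lem}\label{slow}
At every point, $U_k\le U_{k-1}+\rho\varphi_k$ and $U_{k-1}\le(1+\rho)^2\varphi_k$.
\end{Lem}

\begin{proof}
Let $\{i,j\}=\{k-1,k\}$, and let $p$ attain $h_i(e)$. The proximal map is nonexpansive and fixes $0$, so $\|p\|\le\|e\|$. Using $p$ as a trial point for $h_j(e)$, we obtain from (\ref{class})
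\[
U_i(e)-U_j(e)\le(\varphi_i-\varphi_j)(e)-(\varphi_i-\varphi_j)(p)\le\tfrac\delta2\|e\|\,\|e-p\| .
\]
Strong convexity gives $\frac\eta2\|e-p\|^2\le U_i(e)$ and $\frac\mu2\|e\|^2\le\varphi_k(e)$. So $U_i-U_j\le\rho\sqrt{\varphi_kU_i}$. Both claims now follow from $U_k\le\varphi_k$.
\end{proof}

\subsection{Global convergence}\label{glob}
We use Nesterov's method \cite{Nes} with momentum that grows up to $1-1/\tau$:
\begin{equation}\label{NAG}
\begin{gathered}
y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\frac1{2L}\nabla f_k(y_k),\\
\beta_k=\frac{t_{k-1}-1}{t_k},\qquad t_k=\min\Bigl\{\tau,\,1+\frac k{24}\Bigr\},\qquad t_{-1}=1,\quad x_{-1}=x_0 .
\end{gathered}
\end{equation}

\begin{Th}\label{upper}
Let $\tau$ satisfy (\ref{tau}), or let $\tau=1$. For every problem, the method (\ref{NAG}) satisfies
\[
\|x_k-x_k^*\|\le3R\exp\Bigl(-\frac{k\tau}{56\kappa}\Bigr)+\sigma\Bigl(15\sqrt{\kappa\tau}+150\frac\kappa\tau\Bigr).
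\]
\end{Th}

\begin{proof}
For $\tau=1$ the method is gradient descent. Each step contracts by $1-\frac1{2\kappa}$, and the claim follows for any $\delta$. Now assume (\ref{tau}) and write
\begin{gather*}
e_k=x_k-x_k^*,\qquad v_k=x_k-x_{k-1},\qquad z_k=x_k+(t_{k-1}-1)v_k,\\
H_k=\varphi_k(e_k)+\tfrac12\|v_k\|^2,\qquad E_k=2U_{k-1}(e_k)+\tfrac12\|v_k\|^2 .
\end{gather*}
Here $H_k$ is an energy of the kind used in \cite{DKP}. Our Lyapunov function is
\[
V_k=t_{k-1}^2E_k+\tfrac12\|z_k-x_k^*\|^2 .
\]
By Lemma \ref{slow}, $E_k\le3H_k$. Also $\frac12\|z_k-x_k^*\|^2\le\|e_k\|^2+\kappa\|v_k\|^2\le4\kappa H_k$. Together with $\|e_k\|\le\|z_k-x_k^*\|+t_{k-1}\|v_k\|$, this yields
\begin{equation}\label{comp}
\tfrac14\|e_k\|^2\le V_k\le7\kappa H_k .
\end{equation}
Initially $V_0\le2\varphi_0(e_0)+\frac12\|e_0\|^2\le R^2$.

Let $y=y_k-x_k^*$, $g=\nabla\varphi_k(y)$ and $s=x_k^*-x^*_{k+1}$, so that $e_{k+1}=y-g+s$. By smoothness and convexity, for every $w$,
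\begin{align*}
\varphi_k(e_{k+1})&\le\varphi_k(y)+\ip g{s-g}+\tfrac14\|s-g\|^2\\
&\le\varphi_k(w)+\ip g{y-w}-\tfrac12\|g\|^2+\tfrac12\sigma^2 .
\end{align*}
As in the standard analysis \cite{BT}, we take $w=e_k$ and $w=(1-1/t_k)e_k$. Since $v_{k+1}=\beta_kv_k-g$ and $z_{k+1}=z_k-t_kg$, we get
\begin{align}
\varphi_k(e_{k+1})+\tfrac12\|v_{k+1}\|^2&\le\varphi_k(e_k)+\tfrac12\beta_k^2\|v_k\|^2+\tfrac12\sigma^2,\label{e1}\\
\varphi_k(e_{k+1})+\frac{\|z_{k+1}-x_k^*\|^2}{2t_k^2}&\le\Bigl(1-\frac1{t_k}\Bigr)\varphi_k(e_k)+\frac{\|z_k-x_k^*\|^2}{2t_k^2}+\tfrac12\sigma^2.\label{e2}
\end{align}
By (\ref{e1}), $\|e_{k+1}-e_k\|^2\le2\|v_{k+1}\|^2+2\sigma^2\le4(H_k+\sigma^2)$. Convexity of $h_k$ then gives
\begin{equation}\label{e3}
2h_k(e_k)-2h_k(e_{k+1})\le4\sqrt{2\eta}\,(H_k+\sigma^2)=\frac{H_k+\sigma^2}{4\tau}.
\end{equation}
Add (\ref{e1})--(\ref{e3}). Using $\beta_k^2\le1-1/t_k$, $t_k\le\tau$ and $2U_k(e_k)\le2U_{k-1}(e_k)+H_k/(4\tau)$, we obtain
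\[
E_{k+1}+\frac{\|z_{k+1}-x_k^*\|^2}{2t_k^2}\le E_k+\frac{\|z_k-x_k^*\|^2}{2t_k^2}-\frac{H_k}{2t_k}+2\sigma^2 .
\]
Multiply by $t_k^2$ and note that $(t_k^2-t_{k-1}^2)E_k\le t_kH_k/4$. Put $a_k=t_k/(28\kappa)$ and $B=\sigma\sqrt{56\kappa\tau}$. By (\ref{comp}),
\[
t_k^2E_{k+1}+\tfrac12\|z_{k+1}-x_k^*\|^2\le V_k-\tfrac14t_kH_k+2t_k^2\sigma^2\le(1-a_k)V_k+a_kB^2 .
\]
In particular, $V_k$ decreases monotonically when $\sigma=0$. In general, replacing $x_k^*$ by $x^*_{k+1}$ gives
\[
\sqrt{V_{k+1}}\le\sqrt{(1-a_k)V_k+a_kB^2}+\sigma .
\]
By Minkowski's inequality and induction, $\sqrt{V_k}\le B+r_k$, where $r_0=R$ and $r_{k+1}=\sqrt{1-a_k}\,r_k+\sigma$. Since $\sum_k(\tau-t_k)\le12\tau^2\le12\kappa$, a product of $j$ consecutive factors $\sqrt{1-a_k}$ is at most $\frac54e^{-j\tau/(56\kappa)}$. Hence
\[
r_k\le\tfrac54\bigl(Re^{-k\tau/(56\kappa)}+57\sigma\kappa/\tau\bigr),
\]
and $\|e_k\|\le2(B+r_k)$ completes the proof.
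\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{main}]
Let $\tau_\delta=1/(16\kappa^{1/4}\delta^{1/2})$, with $\tau_0=\infty$. For (a), take
\begin{equation}\label{choice}
\tau=\max\{1,\min\{\kappa^{1/2},\tau_\delta\}\},
\end{equation}
so that $\kappa/\tau\le16T$. For (b), replace $\kappa^{1/2}$ by $\kappa^{1/3}$ in (\ref{choice}). Then $\kappa/\tau\le16G$ and $\sqrt{\kappa\tau}\le\kappa^{2/3}\le G$. Theorem \ref{upper} applies in both cases.
\end{proof}

\subsection{The Heavy Ball method}
With constant parameters, the Heavy Ball method does not accelerate on general smooth strongly convex functions, even without drift \cite{GTD}. On drifting quadratics, however, the same potential applies.

\begin{Th}\label{HBth}
Let $\tau$ satisfy (\ref{tau}), or let $\tau=1$. Take $\alpha=1/(2L)$, $\beta=1-1/\tau$ and $x_{-1}=x_0$. Under (\ref{quad}), the solution of (\ref{HB}) satisfies
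\[
\|x_k\|\le3\tau\|x_0\|\exp\Bigl(-\frac{k\tau}{98\kappa}\Bigr).
\]
\end{Th}

\begin{proof}
The case $\tau=1$ is again gradient descent, so assume (\ref{tau}). Put $A_{-1}=A_0$, $\gamma=1/\tau$ and
\begin{gather*}
v_k=x_k-x_{k-1},\qquad w_k=\gamma x_k+\beta v_k,\qquad g=A_kx_k,\\
a_k=\ip{A_kx_k}{x_k},\qquad H_k=\tfrac12(a_k+\|v_k\|^2),\qquad W_k=\tfrac12(\|w_k\|^2+\|v_k\|^2).
\end{gather*}
Then $v_{k+1}=\beta v_k-g$, $w_{k+1}=w_k-g=\gamma x_k+v_{k+1}$ and $\|g\|^2\le a_k/2$. Expanding the squares, we get
\begin{align}
W_{k+1}-W_k+\ip g{x_{k+1}-x_{k-1}}&=-\gamma a_k-\tfrac12(1-\beta^2)\|v_k\|^2+\gamma\ip g{v_k}\notag\\
&\le-\tfrac12\gamma H_k-\tfrac14\gamma a_k .\label{hb1}
\end{align}
Let $P_k=\eta(\eta I+A_k)^{-1}$. The Hessian of $U_k$ is $B_k=A_k-\eta(I-P_k)$, and $0\preceq B_k\preceq A_k$. The scalar inequality $a/(\eta+a)\le\sqrt a/(2\sqrt\eta)$ gives $\|(I-P_k)x_k\|\le\sqrt{a_k}/(2\sqrt\eta)$. Since $\|x_{k+1}-x_{k-1}\|\le3\sqrt{H_k}$,
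\begin{equation}\label{hb2}
|\ip{(A_k-B_k)x_k}{x_{k+1}-x_{k-1}}|\le\tfrac32\sqrt{2\eta}\,H_k=\tfrac3{32}\gamma H_k .
\end{equation}
With $\Delta=A_k-A_{k-1}$, the resolvent identity gives
\[
B_k-B_{k-1}=\Delta-P_k\Delta P_{k-1}=(I-P_k)\Delta+P_k\Delta(I-P_{k-1}).
\]
Using $\|\Delta\|\le\delta/2$ and $\mu\|x_j\|^2\le a_j$, we deduce
\begin{equation}\label{hb3}
|\ip{x_k}{(B_k-B_{k-1})x_{k-1}}|\le\tfrac12\rho\sqrt{a_ka_{k-1}}\le\tfrac1{32}\gamma(a_k+a_{k-1}).
\end{equation}
Define
\[
V_k=W_k+\ip{B_{k-1}x_{k-1}}{x_k}+\tfrac1{32}\gamma a_{k-1}.
\]
By (\ref{hb1})--(\ref{hb3}), $V_{k+1}\le V_k-\gamma H_k/4$. On the other hand, $\|v_{k+1}\|^2\le2\|v_k\|^2+a_k$ and $\gamma^2\kappa\ge1$, so
\[
V_{k+1}\le\gamma^2\|x_k\|^2+2\|v_{k+1}\|^2+2a_k\le(4\gamma^2\kappa+8)H_k\le12\gamma^2\kappa H_k .
\]
Therefore $(1+\frac\tau{48\kappa})V_{k+1}\le V_k$. Finally, $\ip{B_{k-1}x_{k-1}}{x_k}\ge-\frac18\|v_k\|^2$, whence $\gamma^2\|x_k\|^2\le(\|w_k\|+\|v_k\|)^2\le5V_k$. Since $V_0\le\frac{65}{64}\|x_0\|^2$, the claim follows.
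\end{proof}

With $\tau$ from (\ref{choice}) the time scale is of order $T$, and by Section \ref{s2} this is the best order for the method. The prefactor $3\tau\le3\sqrt\kappa$ is at most of the order of the peak found in \cite{DKP}.

Theorem \ref{HBth} also applies to averaging over a connected network. There $A_k$ is the weighted Laplacian restricted to vectors with zero sum. Acceleration over varying networks is impossible in general, even when few edges are switched per step \cite{Met}. If the weights change gradually, so that (\ref{quad}) holds with $\delta=o(\kappa^{-1/2})$, Heavy Ball averaging has time scale $o(\kappa)$.

\section{Conclusion}\label{s5}
We have found the optimal convergence rate and tracking error of deterministic first-order methods under the drift conditions (\ref{class}), in high dimension and up to absolute constants. In both cases it is enough to reduce the momentum of a classical method by the right amount.

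Several questions remain. The lower bounds do not cover randomized methods. For $\kappa^{-3/2}\ll\delta\ll\kappa^{-1/2}$ our hard functions are not quadratic, so a method other than the Heavy Ball might beat $T$ on drifting quadratics. Finally, the choice of $\tau$ uses a bound on $\delta$, and an adaptive choice would be useful.

\end{document}
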